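# Oblivious Dimensionality Reduction on the Simplex at a Fixed Scale Needs Exponential Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyng, Phillips and Venkatasubramanian gave a random map from the simplex to a simplex of dimension $O(\varepsilon^{-2}\log(n/\delta))$ that preserves the Hellinger distances among any $n$ distributions with probability $1-\delta$. The map is chosen without seeing the data and does not rescale distances. However, the data must lie in a cap around the uniform distribution whose angle vanishes as the input dimension $d$ grows.

We determine the cost of removing this restriction. Fix the angle of the cap and the factor by which distances are scaled, both arbitrarily small. For sufficiently small $\varepsilon$ and $n/\delta\ge\varepsilon^{-8}$, the least target dimension that a data-oblivious map can achieve for all $d$ is
$$\exp\big((n/\delta)^{\Theta(1/\varepsilon)}\big).$$
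The lower bound holds for arbitrary measurable maps, linear or not. It also shows that for $d$ between $8\ln(n/\delta)$ and a threshold of this form, such maps save at most a constant fraction's worth of dimension: they need $\Omega(d)$ coordinates. The upper bound holds on the entire simplex, with no rescaling.

## 1 Introduction

When data points are probability distributions, one would like a compressed data point to be a distribution too. Kyng, Phillips and Venkatasubramanian [12] showed that this is possible under the Hellinger distance, in the same dimension as in the Johnson–Lindenstrauss lemma [9], for inputs in an *inner region* of the simplex.

Their map has two further properties. It is *oblivious*: it is drawn before the data arrive, so separate parties can apply it to their own points. It also works *at scale one*: distances keep their values, and not just their ratios. This matters statistically, because the Hellinger distance governs how many samples are needed to tell two distributions apart. Dividing it by $R$ multiplies that number by about $R^2$.

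The inner region is a cap of angle about $1/\sqrt d$, so all distances within it vanish as $d$ grows. In this paper we ask what happens on a cap of constant angle, or on the whole simplex. For small $\varepsilon$, an oblivious map at any fixed scale then needs dimension $\exp(n^{\Omega(1/\varepsilon)})$, once $n$ and $d$ are large enough. We also construct a map that matches this bound up to the constant in the exponent $\Omega(1/\varepsilon)$.

Obliviousness is essential here. By Carathéodory's theorem, applied to the Gram matrix of the square roots, any *known* set of $n$ distributions embeds isometrically in a simplex with $n(n+1)/2$ coordinates. Thus oblivious maps are exponentially worse than data-dependent ones on the simplex. In Euclidean space, by contrast, they are optimal in the worst case [13].

### 1.1 Background

Taking square roots makes the Hellinger distance Euclidean, so random projections [9, 2] reduce dimension if the output need not be a distribution [3]. The result of [12] keeps the output on the simplex by restricting the input. Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [1] allow arbitrary inputs and obtain dimension $O(\varepsilon^{-2}\log n)$, by shrinking the projected points into a small neighborhood of the uniform distribution. Our lower bound shows that an oblivious map with this guarantee must let its scale tend to zero with $\varepsilon$. The earlier lower bounds that we know for this problem are the Euclidean ones, which are logarithmic in $n$ or $1/\delta$ [8, 10, 13].

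The closest analogue of our result concerns oblivious *linear* maps from $\ell_1$ to $\ell_1$. Wang and Woodruff [17] proved an exponential lower bound there by playing dense vectors against sparse ones. Li, Woodruff and Yasuda [14] proved upper bounds using randomly chosen sampling rates. We use both ideas. Our setting differs in that the metric is Euclidean, the only obstruction is positivity, and the map may be nonlinear and discontinuous. Our use of Fourier analysis on a product space follows Enflo [6] and Khot and Naor [11].

### 1.2 Overview and Paper Outline

Section 2 contains definitions. Section 3 states the lower bound (Theorem 3.1) and the upper bound (Theorem 3.2), and derives the lower bound from three lemmas, which are proved in Section 4. The key one is Lemma 3.2, which controls how fast a discontinuous map can change its behavior between distance scales. Section 5 gives the matching construction, and Appendix A proves two sampling lemmas that it uses.

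## 2 Definitions

Let $\Delta^{d-1}$ be the set of distributions on $[d]$, and let $\mathbb S^{d-1}_+$ be the set of nonnegative unit vectors in $\mathbb R^d$. The *Hellinger distance* is $d_H(p,q)=\|\sqrt p-\sqrt q\|$. We identify $\Delta^{d-1}$ with $\mathbb S^{d-1}_+$ through $p\mapsto\sqrt p$, so that $d_H$ becomes the Euclidean distance.

**Caps.** Let $\mathbf x_c=(1,\dots,1)/\sqrt d$. The *cap* $\mathbb C^d(\theta)$ consists of the points of $\mathbb S^{d-1}_+$ at angle at most $\theta$ from $\mathbf x_c$. The inner region of [12] is the cap with $\sin\theta=1/\sqrt d$.

**Oblivious reductions.** A map $g$ *preserves* a set $P$ at scale $c$ with error $\varepsilon$ if
$$(1-\varepsilon)\,c\,d_H(p,q)\le d_H(g(p),g(q))\le(1+\varepsilon)\,c\,d_H(p,q)\qquad\text{for all }p,q\in P.$$
An *oblivious $(n,\varepsilon,\delta)$-reduction* of $A\subseteq\Delta^{d-1}$ at scale $c$ is a random, jointly measurable map $g:A\to\Delta^{k-1}$ that preserves each fixed $P\subseteq A$ with $|P|\le n$ with probability at least $1-\delta$. The map of [12] is such a reduction of the inner region at scale $1$.

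The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, which may change from line to line.

## 3 Main Results

**Theorem 3.1.** *For every $\theta\in(0,\pi/8]$ and $c\in(0,1]$ there is $a>0$ with the following property. Let $0<\varepsilon\le a$, $n\ge2$ and $0<\delta\le1/2$. Put $N=n/\delta$, and suppose that $N\ge\varepsilon^{-8}$ and $d\ge8\ln N$. Then every oblivious $(n,\varepsilon,\delta)$-reduction of $\mathbb C^d(\theta)$ at scale $c$ has*
$$k\ge\min\big\{a\,d,\ \exp(N^{a/\varepsilon})\big\}.$$

**Theorem 3.2.** *For all $d$, $n\ge2$, $\varepsilon,\delta\in(0,1/2]$ and $c\in(0,1]$, there is an oblivious $(n,\varepsilon,\delta)$-reduction of the whole simplex $\Delta^{d-1}$ at scale $c$ with*
$$k\le\exp\big((n/(\varepsilon\delta))^{C/\varepsilon}\big).$$

For $\varepsilon\le a$ and $N\ge\varepsilon^{-8}$, the least $k$ that works for all $d$ is therefore $\exp(N^{\Theta(1/\varepsilon)})$. This holds for every fixed cap and for the whole simplex, with constants depending only on the angle and the scale.

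### 3.1 Overview of Proof

We place a high-dimensional torus in the cap and test the map on random pairs of its points. There are three steps.

First, at large distances the map must be nearly linear. An output coordinate that mixes many input coordinates evenly is nearly Gaussian, and so would sometimes be negative. Hence a constant share of the map's variance comes from output coordinates that each track a single input coordinate. This assigns weights to at most $k$ input coordinates.

Second, this tracking persists at small distances. A map could stop tracking by rounding its input, but rounding creates jumps, and jumps ruin pairs. If the weights in a class are at most $1/K$, we can divide the squared distance by $K$ at very little cost. We can afford to do so $J\approx N^{1/8}$ times.

Third, a sparse random step misses any small set of coordinates, yet its length must be preserved. The remaining coordinates must therefore account for almost all of the response to a dense step of the same length. It follows that the weights between $K^{-J}$ and $K^{-1}$ sum to $O(\varepsilon)$.

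So $\Omega(1/\varepsilon)$ classes of weights are needed, and each multiplies $\log K$ by $J$.

### 3.2 A torus in the cap

Let $D=\lfloor d/4\rfloor\ge d/8$ and $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$. For $x\in\mathbb T$ put
$$X(x)=\cos\theta\;\mathbf x_c+\frac{\sin\theta}{\sqrt{2D}}\big(\cos x_1,-\cos x_1,\sin x_1,-\sin x_1,\ \dots,\ \sin x_D,-\sin x_D\big),$$
padding the last vector with zeros. This is a unit vector at angle $\theta$ from $\mathbf x_c$. It is nonnegative because $\tan\theta\le1/2\le\sqrt{2D/d}$. Moreover,
$$\|X(x)-X(y)\|=\rho(x,y)\sin\theta,\qquad\text{where}\quad\rho(x,y)^2=\frac1D\sum_{i=1}^D|e^{\mathrm ix_i}-e^{\mathrm iy_i}|^2.$$

Put $\lambda=c\sin\theta\le1/2$, and fix a measurable $F:\mathbb T\to\mathbb S^{k-1}_+$. A pair $(x,y)$ is *good* if
$$(1-\varepsilon)\lambda\rho(x,y)\le\|F(x)-F(y)\|\le(1+\varepsilon)\lambda\rho(x,y),$$
and *bad* otherwise.

A *test* draws $x$ uniformly, draws an independent step $v$, and forms the pair $(x,x+v)$. We use three kinds of step:

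- $U$: the step is uniform on $\mathbb T$.
- $G_t$: the step is Gaussian, $v\sim N(0,tI_D)$.
- $S_{t,h}$: independently for each $i$, $v_i\sim N(0,t/h)$ with probability $h$, and $v_i=0$ otherwise.

We say that $F$ *passes* a test if the pair is bad with probability at most $\eta$. Throughout, $\varepsilon$ is small and $e^{-D}\le\eta\le\varepsilon^5$.

**Weights.** Write the part of the output coordinate $F_j$ with Fourier frequencies $\pm\mathbf e_1,\dots,\pm\mathbf e_D$ as
$$L_j(x)=\sum_i\alpha_{ij}\cos(x_i-\phi_{ij}),\qquad\alpha_{ij}\ge0.$$
For each $j\in[k]$, choose an index $i(j)$ maximizing $\alpha_{ij}$. Define
$$\ell_i(x_i)=\sum_{j:\,i(j)=i}\alpha_{ij}\cos(x_i-\phi_{ij})\,\mathbf e_j\in\mathbb R^k,\qquad w_i=\frac12\sum_{j:\,i(j)=i}\alpha_{ij}^2.$$
At most $k$ of the weights $w_i$ are nonzero, and $\sum_iw_i\le1$ by Parseval's identity.

**Lemma 3.1.** *There are $\beta,\varepsilon_0\in(0,1)$, depending only on $\lambda$ and nondecreasing in it, such that if $\varepsilon\le\varepsilon_0$ and $F$ passes $U$ and $G_1$, then $\sum_iw_i\ge\beta$.*

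For $I\subseteq[D]$, put
$$w(I)=\sum_{i\in I}w_i,\qquad\ell(x)=\sum_{i\in I}\ell_i(x_i),\qquad\ell'(x)v=\sum_{i\in I}v_i\,\ell_i'(x_i).$$
Let $\tau_t$ be the nearest-point projection of $\mathbb R^k$ onto the ball of radius $3\sqrt t$ about the origin. The following correlation measures how well $F$ tracks the coordinates in $I$ at squared distance about $t$:
$$\Gamma_I(t)=\frac1t\,\mathrm E\big\langle\tau_t(F(x)-F(x-v)),\ \ell'(x)v\big\rangle,\qquad x\text{ uniform},\quad v\sim N(0,tI_D).$$
The truncation $\tau_t$ keeps rare jumps from dominating the expectation.

**Lemma 3.2.** *Let $0<s<t\le1$.*

*(a) If $F$ passes $G_t$, then $\Gamma_I(t)\ge w(I)/2-4\sqrt{\eta/t}$.*

*(b) If $F$ passes $G_s$, $G_{t-s}$ and $G_t$, and $w_i\le2s/t$ for all $i\in I$, then*
$$|\Gamma_I(t)-\Gamma_I(s)|\le C(\sqrt\eta+\sqrt t).$$

**Lemma 3.3.** *Let $1/D\le h\le1$, $\varepsilon\le\gamma\le1$ and $0<t\le\varepsilon h$. If $F$ passes $G_t$, $G_{2t}$ and $S_{t,h}$, then every $I$ with $h|I|\le\gamma^2$ satisfies*
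$$\Gamma_I(t)\le C\sqrt{\gamma\,w(I)}.$$

In both lemmas the set $I$ may depend on $F$.

### 3.3 Putting It All Together

*Proof of Theorem 3.1.* Set
$$J=\lceil N^{1/8}\rceil,\qquad\eta=48N^{-3/4},\qquad K_r=2^{J^r}\quad(r\ge0).$$
For small $\varepsilon$, the hypotheses give $e^{-D}\le\eta\le\varepsilon^5$ and $J\sqrt\eta\le\varepsilon$.

Let $C_1\ge1$ be the absolute constant in (3.1) below, and let $M=\lfloor\beta/(3C_1\varepsilon)\rfloor$. Then $1\le M\le1/\varepsilon$ for small $\varepsilon$. We derive a contradiction from
$$k\le\min\{(\beta/9C_1)^2D,\ K_M\}.$$
This suffices, because $D\ge d/8$ and $K_M\ge\exp(N^{a/\varepsilon})$ when $a$ is small enough.

*The tests.* Let $m$ be the least $r\ge0$ with $K_{r+1}\ge k$, so that $m<M$. For $0\le r\le m$ and $0\le q\le J$, define
$$\kappa_r=\min\{K_{r+1},k\},\quad h_r=\max\{\varepsilon^2/\kappa_r,1/D\},\quad\gamma_r=\sqrt{h_r\kappa_r},\quad t_{r,q}=\varepsilon^3K_r^{-q}.$$
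Then $\gamma_r=\max\{\varepsilon,\sqrt{\kappa_r/D}\}\le1$ and $t_{r,J}=\varepsilon^3/K_{r+1}\le\varepsilon h_r$.

Our list of tests consists of $U$, $G_1$, and for each $r\le m$,
$$G_{t_{r,q}}\ \ (q\le J),\qquad G_{t_{r,q}-t_{r,q+1}}\ \ (q<J),\qquad G_{2t_{r,J}},\qquad S_{t_{r,J},h_r}.$$
The list has at most $4J/\varepsilon$ entries and does not depend on the outcome of $g$.

Draw $\lfloor n/2\rfloor$ independent pairs, each from a uniformly chosen test, and let $P$ be the image of their endpoints under $X$. Let $f(g)$ be the probability that one such pair is bad for $g\circ X$. The guarantee on $g$ implies
$$\mathrm E_g\,(1-f(g))^{\lfloor n/2\rfloor}\ge1-\delta.$$
So some outcome $g$ has $f(g)\le2\delta/\lfloor n/2\rfloor\le6/N$. For this outcome, $F=g\circ X$ passes every test on the list, since $(4J/\varepsilon)(6/N)\le\eta$.

*The classes.* Assign each $i$ with $w_i>0$ to the class $I_r$, where $r$ is the least index below $m$ with $w_i>1/K_{r+1}$. If there is no such index, assign $i$ to $I_m$. Then $|I_r|\le\kappa_r$. Also $w_i\le2/K_r$ for all $i\in I_r$; for $r=0$ this holds because $K_0=2$.

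Apply Lemma 3.2(a) at $t_{r,0}$, and then Lemma 3.2(b) to each of the $J$ consecutive pairs $t_{r,q+1}<t_{r,q}$. This gives
$$\Gamma_{I_r}(t_{r,J})\ge\frac{w(I_r)}2-4\sqrt{\eta/\varepsilon^3}-CJ\sqrt\eta-C\sum_q\sqrt{t_{r,q}}\ \ge\ \frac{w(I_r)}2-C\varepsilon.$$
Lemma 3.3 bounds the left side by $C\sqrt{\gamma_rw(I_r)}$. Since $\gamma_r\ge\varepsilon$, we obtain
$$w(I_r)\le C_1\gamma_r.\tag{3.1}$$

The numbers $\kappa_0,\dots,\kappa_{m-1}$ grow by factors of at least $4$, and every $\kappa_r$ is at most $k$. Hence $\sum_r\sqrt{\kappa_r}\le3\sqrt k$. By Lemma 3.1,
$$\beta\le\sum_{r=0}^mw(I_r)\le C_1\big(M\varepsilon+3\sqrt{k/D}\big)\le\frac{2\beta}3,$$
which is a contradiction. □

**Remark.** The definition of distortion in [12] allows the scale to depend on the data. This does not help if the scale is bounded below. Suppose that each $n$-point set is preserved with probability at least $1/2$ at some scale in $[c_0,1]$, which may depend on $P$ and $g$. Round the scale to a geometric grid of ratio $1+\varepsilon$. The grid has $R=O(1+\varepsilon^{-1}\log(1/c_0))$ values, and the error becomes $3\varepsilon$. Choose the tests using the value of $\beta$ for scale $c_0$. Averaging as above gives a grid scale and an outcome $g$ with $f(g)\le3\ln(2R)/n$, which is at most $6/\sqrt n$ for small $\varepsilon$ and $n\ge\varepsilon^{-16}$. The bound of Theorem 3.1 then holds with $N=\sqrt n$ and a constant $a$ depending on $\theta$ and $c_0$.

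## 4 Correlation Bounds

In this section we prove Lemmas 3.1–3.3. For a square-integrable vector-valued function $H$ on $\mathbb T$ and any test, Parseval's identity gives
$$\mathrm E\|H(x+v)-H(x)\|^2=2\sum_{\xi\in\mathbb Z^D}\|\widehat H(\xi)\|^2\big(1-\mathrm E\cos\langle\xi,v\rangle\big).\tag{4.1}$$

The first proof is the only place where positivity is used. It relies on the Berry–Esseen theorem [16]: if the $Y_i$ are independent and centered, with total variance $s^2$, then the distribution function of $\sum_iY_i/s$ is within $s^{-3}\sum_i\mathrm E|Y_i|^3$ of the standard normal one.

*Proof of Lemma 3.1.* Write $F=\mu+L+R$, where $\mu=\mathrm EF$ and $R$ contains the frequencies with $\|\xi\|^2\ge2$. Let $W_1=\mathrm E\|L\|^2$ and $W_2=\mathrm E\|R\|^2$.

Under $U$ we have $\mathrm E\rho^2=2$, and under $G_1$ we have $\mathrm E\rho^2=2(1-e^{-1/2})$. Both $\rho$ and $F$ are bounded, so bad pairs contribute $O(\eta)$ to the expectations. Hence (4.1) yields
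$$W_1+W_2\ge\lambda^2-O(\varepsilon),\qquad(1-e^{-1/2})W_1+(1-e^{-1})W_2\le(1-e^{-1/2})\lambda^2+O(\varepsilon).$$
Therefore $W_2=O(\varepsilon)$, and $W_1\ge3\lambda^2/4$ when $\varepsilon_0$ is small.

Let $s_j^2=\mathrm EL_j^2$, $b=2/\lambda$ and $p=\Pr[N(0,1)\le-b-1]$. We divide the output coordinates with $s_j>0$ into three groups.

The first group has $\mu_j>bs_j$. Since $\|\mu\|\le1$, it contributes at most $\lambda^2/4$ to $W_1=\sum_js_j^2$.

The second group has $\mu_j\le bs_j$ and $\max_i\alpha_{ij}\le ps_j/2$. By Berry–Esseen, $L_j\le-(b+1)s_j$ with probability at least $p/2$. On this event $R_j\ge s_j$, because $F_j\ge0$. Thus $s_j^2\le(2/p)\,\mathrm ER_j^2$. The group contributes $O(\varepsilon/p)$, which is at most $\lambda^2/4$ when $\varepsilon_0$ is small.

The remaining coordinates contribute at least $\lambda^2/4$, and each has $\max_i\alpha_{ij}>ps_j/2$. Hence $\sum_iw_i\ge p^2\lambda^2/32=:\beta$. □

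For the other two lemmas, fix $I$ and write $w=w(I)$ and $\Gamma=\Gamma_I$. The vectors $\ell_i$ have disjoint supports. They satisfy $\ell_i''=-\ell_i$, and both $\|\ell_i\|^2$ and $\|\ell_i'\|^2$ are at most $2w_i$. Consequently
$$\mathrm E\langle F,\ell\rangle=w,\qquad\|\ell(x)\|^2\le2w\le2,\qquad\|\ell'(x)v\|^2\le2\sum_{i\in I}w_iv_i^2.\tag{4.2}$$
For fixed $y$ and $z\sim N(0,sI_D)$, Gaussian integration by parts gives
$$\mathrm E\,[\ell'(y+z)z]=-se^{-s/2}\ell(y).\tag{4.3}$$

Finally, a good pair satisfies $\|F(x)-F(x-v)\|\le\rho\le\|v\|/\sqrt D$, and $\Pr[\chi^2_D>9D]\le e^{-D}\le\eta$. So if $F$ passes $G_t$, then
$$\Pr\big[\|F(x)-F(x-v)\|>3\sqrt t\,\big]\le2\eta.\tag{4.4}$$

*Proof of Lemma 3.2.* (a) First omit the truncation. The term involving $F(x)$ has mean zero. The point $y=x-v$ is uniform and independent of $v$, so (4.2) and (4.3) give
$$-\frac1t\,\mathrm E\langle F(y),\ell'(y+v)v\rangle=e^{-t/2}w\ge w/2.$$
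By (4.4), truncation changes the increment with probability at most $2\eta$, and it changes it by at most $2$. Since $\mathrm E\|\ell'(x)v\|^2\le2t$, Cauchy–Schwarz bounds the effect on $\Gamma(t)$ by $4\sqrt{\eta/t}$.

(b) Split the step as $v=v'+z$, with independent $v'\sim N(0,(t-s)I_D)$ and $z\sim N(0,sI_D)$. Put $y=x-z$ and $x_0=x-v=y-v'$. Then $y$ is uniform, and $y,v',z$ are independent. Define
$$A=\tau_t(F(x)-F(x_0)),\quad B=\tau_t(F(y)-F(x_0)),\quad Z=\tau_s(F(x)-F(y)),\quad W=\frac{\ell'(x)z}s.$$
By definition, $\mathrm E\langle Z,W\rangle=\Gamma(s)$. Moreover
$$\mathrm E\langle Z,W\rangle^2\le9s\cdot\frac2s=18.$$

The vector $A$ is a function of $(x,v)$. Conditioned on $(x,v)$, the vector $z$ is Gaussian with mean $(s/t)v$ and covariance at most $sI_D$. Hence $\mathrm E\langle A,W\rangle=\Gamma(t)$, and
$$\mathrm E\langle A,W\rangle^2\le\frac{\mathrm E\langle A,\ell'(x)v\rangle^2}{t^2}+\frac1s\,\mathrm E\sum_{i\in I}\langle A,\ell_i'(x_i)\rangle^2\le18+\frac{9t\cdot2\max_{i\in I}w_i}s\le54.$$
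Here we used the disjoint supports of the $\ell_i$ and the hypothesis $w_i\le2s/t$.

The vector $B$ is a function of $(y,v')$. Conditioned on these, $\langle B,W\rangle$ is the sum of the independent terms $z_i\langle B,\ell_i'(y_i+z_i)\rangle/s$. By (4.3), its conditional mean has absolute value at most $3\sqrt{2t}$. By disjointness of supports, its conditional variance is at most $2\|B\|^2\max_{i\in I}w_i/s\le36$. Thus
$$|\mathrm E\langle B,W\rangle|\le3\sqrt{2t},\qquad\mathrm E\langle B,W\rangle^2\le54.$$

By (4.4), none of the three truncations has any effect outside an event of probability $6\eta$. Outside this event, $A-B-Z=0$. The three second-moment bounds and Cauchy–Schwarz now give
$$|\mathrm E\langle A-B-Z,W\rangle|\le C\sqrt\eta.$$
Therefore $|\Gamma(t)-\Gamma(s)|\le C\sqrt\eta+3\sqrt{2t}$. □

In the last lemma we cannot test $F$ on steps supported on $I$, because $I$ depends on $F$. We bound the response to such steps indirectly, by comparing Fourier multipliers.

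*Proof of Lemma 3.3.* Put $\sigma^2=18t/\gamma$ and $\psi(u)=2\sigma^2(1-e^{-u/2\sigma^2})$. The function $\psi$ is increasing on $[0,\infty)$ and satisfies
$$u-\frac{u^2}{4\sigma^2}\le\psi(u),\qquad\frac12\min\{u,2\sigma^2\}\le\psi(u)\le\min\{u,2\sigma^2\}.$$
For a test $V$, let $\mathcal E(V)=\mathrm E\,\psi(\|F(x+v)-F(x)\|^2)$.

*The three given tests.* For $V=G_t,G_{2t},S_{t,h}$, let $t'=t,2t,t$ respectively. The values of $\mathrm E\rho^2$ are $2(1-e^{-t'/2})$ for the Gaussian tests and $2h(1-e^{-t/2h})$ for the sparse one. Since $t\le\varepsilon h$, these lie in $[(1-\varepsilon)t',t']$. Since $hD\ge1$, we also have $\mathrm E\rho^4\le\mathrm E(\|v\|^2/D)^2\le12t^2$.

Bad pairs contribute at most $2\sigma^2\eta=O(\gamma t)$ to $\mathcal E(V)$, and at most $\sqrt{12\eta}\,t=O(\gamma t)$ to $\mathrm E\rho^2$. On good pairs, the value of $\psi$ lies between $(1-\varepsilon)^2\lambda^2\rho^2-\rho^4/4\sigma^2$ and $(1+\varepsilon)^2\lambda^2\rho^2$. Hence
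$$\mathcal E(V)=\lambda^2t'+O(\gamma t).\tag{4.5}$$

*Steps supported on $I$.* For $\omega\sim N(0,\sigma^{-2}I_k)$ and $u,u'\in\mathbb R^k$, we have
$$\psi(\|u-u'\|^2)=\sigma^2\,\mathrm E_\omega\big|e^{\mathrm i\langle\omega,u\rangle}-e^{\mathrm i\langle\omega,u'\rangle}\big|^2.$$
Apply (4.1) to $e^{\mathrm i\langle\omega,F\rangle}$ and average over $\omega$. We obtain numbers $\nu(\xi)\ge0$, with sum $2\sigma^2$, such that every test satisfies
$$\mathcal E(V)=\sum_\xi\nu(\xi)\big(1-\mathrm E\cos\langle\xi,v\rangle\big).$$

Let $A_\xi=e^{-t\|\xi_I\|^2/2}$ and $B_\xi=e^{-t\|\xi_{I^c}\|^2/2}$, where a subscript denotes restriction to a set of coordinates. Let $G_t^I$ be the test with step $v_I$, for $v\sim N(0,tI_D)$. Under $G_t$, $G_{2t}$ and $G_t^I$, the value of $\mathrm E\cos\langle\xi,v\rangle$ is $A_\xi B_\xi$, $A_\xi^2B_\xi^2$ and $A_\xi$ respectively. Under $S_{t,h}$ it is
$$\prod_i\big(1-h+he^{-t\xi_i^2/2h}\big)\ge(1-h)^{|I|}B_\xi\ge B_\xi-\gamma^2,$$
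where we applied convexity of the exponential to the factors with $i\notin I$. Thus
$$\sum_\xi\nu(\xi)(1-B_\xi)\ge\mathcal E(S_{t,h})-36\gamma t.$$

For $A,B\in[0,1]$,
$$1-A=(1-A)B+(1-A)(1-B)\le\big[(1-AB)-(1-B)\big]+(1-AB)^2,$$
and $(1-AB)^2=2(1-AB)-(1-A^2B^2)$. Summing against $\nu$ and using (4.5), we get
$$\mathcal E(G_t^I)\le\big[\mathcal E(G_t)-\mathcal E(S_{t,h})+36\gamma t\big]+\big[2\mathcal E(G_t)-\mathcal E(G_{2t})\big]=O(\gamma t).\tag{4.6}$$

*The correlation.* The vector $\ell'(x)v$ is linear in $v_I$ and does not depend on $v_{I^c}$. It is therefore uncorrelated with $\tau_t(F(x)-F(x-v_{I^c}))$, and so
$$t\,\Gamma(t)=\mathrm E\big\langle\tau_t(F(x)-F(x-v))-\tau_t(F(x)-F(x-v_{I^c})),\ \ell'(x)v\big\rangle.$$
Since $\tau_t$ is $1$-Lipschitz, the first vector has squared norm at most
$$\min\{\|F(x-v_{I^c})-F(x-v)\|^2,\ 36t\}.$$
The pair $(x-v,\,x-v_{I^c})$ is distributed as in $G_t^I$, and $36t\le2\sigma^2$. So this minimum has expectation at most $2\mathcal E(G_t^I)=O(\gamma t)$, by (4.6). Also $\mathrm E\|\ell'(x)v\|^2\le2wt$. Cauchy–Schwarz completes the proof. □

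## 5 A Matching Construction

The lower bound suggests how to build a map. We sample coordinates to handle large distances, round the sample so that it ignores small distances, and add a small random projection to handle those. The result is inaccurate in an intermediate window of distances. We then average $1/\varepsilon$ such maps whose windows are disjoint.

We need two sampling lemmas, proved in Appendix A.

**Lemma 5.1.** *For $0<\varepsilon\le1/2$ there is a random function $f:\mathbb S^{d-1}_+\to[0,\infty)$ such that, for all $x$ and $y$,*
$$\mathrm Ef(x)^2=1,\qquad\mathrm Ef(x)^4\le e^{C/\varepsilon},\qquad\big|\mathrm E(f(x)-f(y))^2-\|x-y\|^2\big|\le\varepsilon\|x-y\|^2.$$

**Lemma 5.2.** *Let $Y\ge0$ have finite mean, and let $\bar Y_K$ be the average of $K$ independent copies of $Y$. Then $\sum_{t\ge0}\Pr[\bar Y_{2^t}>2\,\mathrm EY]\le4$.*

The next lemma gives a single block. Its small-distance part uses the random Fourier features of Rahimi and Recht [15], whose relative error was analyzed by Chen and Phillips [4].

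**Lemma 5.3.** *Let $T\ge b\ge C_0/\varepsilon$, where $T$ and $b$ are integers and $C_0$ is a large absolute constant. There is a random map $F:\mathbb S^{d-1}_+\to\mathbb S^{k-1}_+$, with $k=5\cdot4^T$, such that for every pair $x,y$ at distance $s>0$, the following hold with probability $1-O(1/b)$:*

1. *$\|F(x)-F(y)\|\le13s$.*
2. *If $\log_2(1/s)\notin(T/10,\ (b+4)T)$, then $\|F(x)-F(y)\|^2=(1+O(\varepsilon))s^2$.*

*Proof.* Choose $t$ uniformly from $\{T,\dots,2T-1\}$ and $u$ uniformly from $\{T,\dots,(b+1)T-1\}$. Put $K=2^t$ and $r=2^{-u}$. All random choices are independent.

*Sampling.* Take independent copies $f_1,\dots,f_K$ of the function in Lemma 5.1. Let
$$G(x)=K^{-1/2}(f_1(x),\dots,f_K(x)),\qquad\bar G(x)=G(x)/\|G(x)\|,$$
with $\bar G(x)=\mathbf e_1$ if $G(x)=0$.

*Rounding.* For $z\in\mathbb S^{K-1}_+$, round each coordinate up to a uniformly shifted grid of spacing $r/\sqrt K$, and normalize. Call the result $Q(z)\in\mathbb S^{K-1}_+$. Then $\|Q(z)-z\|\le2r$, and a union bound over coordinates gives
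$$\Pr[Q(z)\ne Q(z')]\le K\|z-z'\|/r.$$

*Projection.* Take $2^T$ standard Gaussian vectors $\zeta_j\in\mathbb R^d$. For each $j$, give $H(x)$ the four coordinates
$$\frac{1\pm\cos(\langle\zeta_j,x\rangle/r)}{\sqrt{6\cdot2^T}},\qquad\frac{1\pm\sin(\langle\zeta_j,x\rangle/r)}{\sqrt{6\cdot2^T}}.$$
Then $H(x)$ is a nonnegative unit vector. Define
$$F(x)=\big(\sqrt{1-3r^2}\;Q(\bar G(x)),\ \sqrt3\,r\,H(x)\big),$$
padded with zeros.

Fix $x$ and $y$. The quantity $\Lambda=3r^2\|H(x)-H(y)\|^2$ is the average of the terms $r^2|e^{\mathrm i\langle\zeta_j,x-y\rangle/r}-1|^2$. Given $r$, each term is at most $4r^2$, has second moment at most $3s^4$, and has mean $2r^2(1-e^{-s^2/2r^2})\in[s^2-s^4/4r^2,\ s^2]$.

Since $T\ge b\ge C_0/\varepsilon$, the following five events hold together with probability $1-O(1/b)$.

- (E1) Each of $\|G(x)\|^2$, $\|G(y)\|^2$ and $\|G(x)-G(y)\|^2$ is within $K^{-1/4}$ of its mean. By Chebyshev's inequality, this fails with probability at most $4e^{C/\varepsilon}/\sqrt K$.
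- (E2) $\|G(x)-G(y)\|\le2s$. By Lemma 5.2 and the random choice of $t$, this fails with probability at most $4/T$. Together, (E1) and (E2) give $\|\bar G(x)-\bar G(y)\|\le8s$.
- (E3) Either $r\le s$ or $r\ge2^{3T}s$. By the random choice of $u$, this fails with probability at most $3/b$.
- (E4) If $r\ge2^{3T}s$, then $Q(\bar G(x))=Q(\bar G(y))$. Given (E1) and (E2), this fails with probability at most $8\cdot2^{-T}$.
- (E5) $\Lambda$ is within $\varepsilon s^2$ of its mean given $r$. By Chebyshev's inequality, this fails with probability at most $3\varepsilon^{-2}2^{-T}$.

Assume these events. The rounded points either coincide or are at distance at most $8s+4r\le12s$. Also $\Lambda\le2s^2$. This proves the first claim.

Suppose $s\ge2^{-T/10}$. Then $K^{-1/4}\le\varepsilon\min\{s,s^2\}$ and $r\le\varepsilon s$. By (E1), $\|G(x)-G(y)\|=(1+O(\varepsilon))s$, and normalizing and rounding move each point by $O(\varepsilon s)$. Since $\Lambda\le4r^2$, the second claim follows in this case.

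Suppose $s\le2^{-(b+4)T}$. Then $r\ge2^{3T}s$, so the rounded points coincide. The squared distance equals $\Lambda$, which is $(1+O(\varepsilon))s^2$ by (E5). □

*Proof of Theorem 3.2.* Let $m=\lceil1/\varepsilon\rceil$ and $b=\lceil C_2mn^2/\delta\rceil$, where $C_2$ is a large absolute constant. Set $T_1=b$ and $T_{j+1}=10(b+4)T_j$. Let $F_j$ be the map of Lemma 5.3 with $T=T_j$, and define
$$g(x)=m^{-1/2}\big(F_1(x),\dots,F_m(x)\big).$$
This is a nonnegative unit vector. By a union bound, with probability at least $1-\delta$ the conclusions of Lemma 5.3 hold for all blocks and all pairs in $P$.

The windows $(T_j/10,(b+4)T_j)$ are disjoint, so each pair is exceptional for at most one block. For a pair at distance $s$, that block contributes between $0$ and $169s^2/m$ to the squared distance. Hence
$$\|g(x)-g(y)\|^2=(1+O(\varepsilon))s^2.$$
The dimension is at most $5m\cdot4^{T_m}$, where $T_m\le(10(b+4))^m=(n/(\varepsilon\delta))^{O(1/\varepsilon)}$. Dividing $\varepsilon$ by a constant proves the theorem at scale $1$. For scale $c$, use the map $x\mapsto(c\,g(x),\sqrt{1-c^2})$. □

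## A Proving the sampling lemmas

The first construction samples points under the graph of a distribution, as in consistent weighted sampling [7]. Its $u^{-1/2}$ profile is that of the embezzling states of van Dam and Hayden [5].

*Proof of Lemma 5.1.* Let $L=2\pi/\sqrt\varepsilon$. Put $\chi(z)=\sqrt{2/L}\,\sin(\pi z/L)$ on $[0,L]$, and $\chi(z)=0$ elsewhere. Then $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi/L$. For $\alpha,u\in(0,1]$, define
$$\varphi(\alpha,u)=\frac{\alpha}{\sqrt u}\,\chi\!\left(\ln\frac{\alpha^2}u\right),\qquad\varphi(0,u)=0.$$
This function is nonnegative, is at most $e^{L/2}$, and vanishes for $u>\alpha^2$. Substituting $z=\ln(\alpha^2/u)$ gives
$$\int\varphi(\alpha,u)^2\,du=\alpha^2,\qquad\int\varphi(\alpha,u)\,du=m_0\alpha^2,$$
where $m_0=\int\chi(z)e^{-z/2}\,dz\le1$. For $\alpha,\alpha'>0$, the same substitution gives
$$\int(\varphi(\alpha,u)-\varphi(\alpha',u))^2\,du=(\alpha-\alpha')^2+\alpha\alpha'\,\big\|\chi(\cdot+2\ln(\alpha/\alpha'))-\chi\big\|_2^2.$$
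The last term is at most $\varepsilon\,\alpha\alpha'\ln^2(\alpha/\alpha')\le\varepsilon(\alpha-\alpha')^2$. If $\alpha$ or $\alpha'$ is zero, the integral is exactly $(\alpha-\alpha')^2$.

For $x\in\mathbb S^{d-1}_+$, define $\varphi_x(i,u)=\varphi(x_i,u)$ on $[d]\times(0,1]$, with counting measure times Lebesgue measure. Summing over $i$, we get
$$\int\varphi_x^2=1,\qquad\int\varphi_x=m_0,\qquad\|x-y\|^2\le\int(\varphi_x-\varphi_y)^2\le(1+\varepsilon)\|x-y\|^2.$$
Let $\Pi$ be a Poisson process of intensity $\varepsilon$ on this space, and set
$$f(x)=\frac1{\sqrt{\varepsilon(1+\varepsilon m_0^2)}}\sum_{\omega\in\Pi}\varphi_x(\omega).$$
Every bounded measurable $\varphi_*$ satisfies
$$\mathrm E\Big(\sum_{\omega\in\Pi}\varphi_*(\omega)\Big)^2=\varepsilon\int\varphi_*^2+\varepsilon^2\Big(\int\varphi_*\Big)^2.$$
Taking $\varphi_*=\varphi_x$ gives $\mathrm Ef(x)^2=1$. Taking $\varphi_*=\varphi_x-\varphi_y$, whose integral is zero, gives the distance estimate.

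Finally, the support of $\varphi_x$ has measure at most $1$. The number of points of $\Pi$ in it therefore has fourth moment at most $15$. Hence $\mathrm Ef(x)^4\le15\varepsilon^{-2}e^{2L}\le e^{C/\varepsilon}$. □

*Proof of Lemma 5.2.* This is the truncation argument from the law of large numbers. The claim is trivial if $\mathrm EY=0$, so assume $\mathrm EY=1$. Replace each of the $2^t$ copies by zero if it exceeds $2^t$. The truncated copies have mean at most $1$. By a union bound and Chebyshev's inequality,
$$\Pr[\bar Y_{2^t}>2]\le2^t\Pr[Y>2^t]+2^{-t}\,\mathrm E\big[Y^2\mathbf 1_{Y\le2^t}\big].$$
For every $y>0$, we have $\sum_{t\ge0:\,2^t<y}2^t\le2y$ and $\sum_{t\ge0:\,2^t\ge y}2^{-t}\le2/y$. So each of the two terms sums over $t$ to at most $2\,\mathrm EY=2$. □
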